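\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cN}{{\cal N}}

\begin{document}

\title{The longest tour through random points in a symmetric domain:\\
a logarithmic correction in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Maximum traveling salesman problem for $N$ independent uniform
points in a centrally symmetric convex body. To leading order the optimal
length is twice the sum of the distances to the center, as predicted by the
zero temperature theory of Dean, Lancaster and Majumdar. We ask by how much the
longest tour falls short of this sum. In three dimensions we prove that the
average shortfall is $\frac13\bar R\ln N+O(\ln\ln N)$, where $\bar R$ is the
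radius of the body averaged over directions. In two and three dimensions we
prove that the deviation of the shortfall from its average is an explicit sum
over pairs of points, up to an error which vanishes in mean square. It thus has
bounded variance and a non-Gaussian limit law. In dimension $d\ge4$ the average
shortfall is of order $N^{(d-3)/(d-1)}$.
\end{abstract}

\maketitle

\section{Introduction}

Statistical mechanics usually delivers the extensive part of the optimal cost
of a random optimization problem, while the geometry of the individual instance
appears in the corrections. Dean, Lancaster and Majumdar \cite{dlm} computed
the quenched free energy of tours through $N$ random sites in a fixed domain.
One of their applications is the Maximum traveling salesman problem (TSP),
which asks for
\begin{equation}
L_N=\max_{\sigma}\sum_{i=1}^N|x_{\sigma_i}-x_{\sigma_{i+1}}|,
\qquad \sigma_{N+1}=\sigma_1,
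\end{equation}
where $\sigma$ runs over the permutations of the sites. They observed that, in
any dimension and for any domain symmetric about the origin, their zero
temperature equation is solved by the heuristic which joins $x$ to $-x$. The
resulting length per site is $2\E|x|$.

In a finite sample there is no site at $-x$, and the links of the tour miss the
center. The price paid for this is the {\em shortfall}
\begin{equation}
\Delta_N=2\sum_{i=1}^N|x_i|-L_N ,
\end{equation}
which is nonnegative by the triangle inequality. How large is it, and which
features of the sample determine it?

The site nearest to $-x$ is at a distance of order $N^{-1/d}$, and the loss is
quadratic in this distance, so the heuristic suggests $\Delta_N\sim N^{1-2/d}$.
This is an overestimate, because any point of the opposite ray serves as well
as $-x$. Only the directions have to be paired, and they lie on a sphere of
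dimension $d-1$. The three dimensional Maximum TSP therefore contains a two
dimensional matching problem, in which the distances to the center play the
role of masses.

Let $d\ge2$ and let $S$ be the unit sphere of $\mathbb{R}^d$. Throughout the
paper the sites $x_i=r_i\omega_i$ are independent and uniform in
\begin{equation}
\cD=\{r\omega:\ \omega\in S,\ 0\le r\le R(\omega)\},
\end{equation}
where $R$ is positive, even and Lipschitz. Every convex body symmetric about
the origin is of this form. We set
\begin{equation}
q(\omega)=\frac{R(\omega)^d}{d\,|\cD|},\qquad
a(\omega)=q(\omega)\,\E\Big[\frac1r\,\Big|\,\omega\Big]
=\frac{R(\omega)^{d-1}}{(d-1)|\cD|},
\label{qa}
\end{equation}
so that $q$ is the density of the directions. For $f\in L^2(q\,d\omega)$ let
$Kf$ be the odd weak solution $\chi$, on $S$, of
\begin{equation}
-\nabla\cdot(a\nabla\chi)=\tfrac12\,q(\omega)\,[f(\omega)-f(-\omega)] .
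\label{defK}
\end{equation}
The operator $K$ is self-adjoint. By the min-max principle its nonzero
eigenvalues $\kappa_k$ are comparable to the inverse eigenvalues of the
Laplacian on odd functions. For $d=2,3$ it therefore has a square integrable
kernel $K(\omega,\omega')$ with respect to $q\,d\omega$. We prove three
results.

\medskip\noindent{\bf (A)} {\em For $d=3$,}
\begin{equation}
\E\Delta_N=\frac{\bar R}{3}\,\ln N+O(\ln\ln N),\qquad
\bar R=\frac1{4\pi}\int_S R(\omega)\,d\omega .
\label{resA}
\end{equation}

\noindent{\bf (B)} {\em For $d=2$ and $d=3$,}
\begin{equation}
\Delta_N-\E\Delta_N-\frac1N\sum_{i\ne j}K(\omega_i,\omega_j)\longrightarrow0
\quad\mbox{\em in mean square.}
\label{resB}
\end{equation}
{\em Consequently $\Var\Delta_N\to2\sum_k\kappa_k^2$, and
$\Delta_N-\E\Delta_N$ converges in law to $\sum_k\kappa_k(\xi_k^2-1)$, where
the $\xi_k$ are independent standard Gaussian variables.}

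\medskip\noindent{\bf (C)} {\em The average $\E\Delta_N$ is bounded for $d=2$,
and lies between two positive multiples of $N^{(d-3)/(d-1)}$ for $d\ge4$. For
every $d\ge2$, $(L_N-\E L_N)/\sqrt N$ converges in law to a centered Gaussian
of variance $4\Var|x_1|$. In this statement $\E L_N$ may be replaced by the
value $2N\E|x_1|$ of Ref.~\cite{dlm} if and only if $d\le4$.}

\medskip
For the unit ball in three dimensions, (A) and (B) read
\begin{equation}
L_N=2\sum_i|x_i|-\frac{2}{3N}\sum_{i\ne j}\artanh(\omega_i\cdot\omega_j)
-m_N+o(1),\qquad m_N=\tfrac13\ln N+O(\ln\ln N),
\label{ball}
\end{equation}
where $m_N$ does not depend on the sample and the $o(1)$ is in mean square.
Thus, apart from one deterministic number, a length of order $N$ is given with
vanishing error by a closed formula, although the problem is NP-hard in the
worst case \cite{hard}.

For the random Maximum TSP, the leading order in the square was established by
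Dyer, Frieze and McDiarmid \cite{dfm}. Fekete, Meijer, Rohe and Tietze
\cite{fmrt} used the bound $L_N\le2\sum_i|x_i-z|$, with an optimized center
$z$, and found it numerically very accurate for uniform planar samples. Exact
averages in one dimension were recently obtained by Caracciolo and Vanoni
\cite{cv}. We know of no earlier determination of the order of the shortfall
for $d\ge3$.

The closest results concern bipartite matching with quadratic cost in two
dimensions. There a logarithmic correction goes back to Ajtai, Koml\'os and
Tusn\'ady \cite{akt}. Its coefficient was predicted from a Poisson equation by
Caracciolo, Lucibello, Parisi and Sicuro \cite{clps} and proved by Ambrosio,
Stra and Trevisan \cite{ast}. The error was reduced in \cite{ag} and, for
transport to the uniform measure, in \cite{gho}. Xu \cite{xu} has now obtained
the constant term, also for more general costs with a nondegenerate minimum.
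For the quadratic matching cost on the two and three dimensional torus, Feng
and Mordant \cite{fm} used the Hoeffding decomposition to show that the
fluctuations are those of a pair sum. These theorems do not cover our problem,
in which the cost vanishes along a whole ray and the links must form a single
cycle. We do borrow ideas from this literature: the smoothed Poisson equation,
its flow and its dual potential from \cite{clps,ast}, the passage from a
matching to a tour from \cite{ccdm,gt}, and the combination of a Poincar\'e
inequality with two-link exchanges from \cite{dmt}. The ingredients specific to
the Maximum TSP are the two-sided bound (\ref{sandwich}) and the sum rule
(\ref{sumrule}), both of which apply directly to tours.

In section II we reformulate the problem on the sphere and prove (C). Section
III contains the proof of (A) and section IV that of (B). Each of these two
sections ends with examples.

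\section{The antipodal matching problem}

\subsection{General formalism}

We write $n=d-1$ and $\Lambda=\ln N$, and take $N$ large. The positive
constants $C,c$, and those implied by $O(\cdot)$ and $\asymp$, depend only on
$\cD$. Unmarked integrals are over $S$, and $\nabla$, $\nabla^2$ and $D^2$ are
the gradient, Laplacian and Hessian on $S$. The reduced radius
$t=r/R(\omega)$ is independent of $\omega$ and has density $d\,t^{d-1}$ on
$[0,1]$.

By {\em cells of size $h$}, with $1/h$ an integer, we mean the radial
projections on $S$ of the cubes of side $h$ which tile the faces of
$[-\frac12,\frac12]^d$. They are uniformly bi-Lipschitz images of these cubes,
and $\omega\to-\omega$ permutes them. Once $h$ is chosen, $\cF$ denotes the
$\sigma$-field which records the cell of each $\omega_i$. Given $\cF$ the sites
are still independent.

The shortfall is the minimum, over tours, of the sum of the link energies
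$V(x,y)=|x|+|y|-|x-y|$. For $x=r\omega$ and $y=r'\omega'$ the formula
$|x-y|=\max_{u\in S}(x-y)\cdot u$ gives
\begin{equation}
V(x,y)=\min_{u\in S}\ \tfrac12\left(r|\omega-u|^2+r'|\omega'+u|^2\right),
\label{Vmin}
\end{equation}
and in particular
\begin{equation}
\tfrac14\min(r,r')\,|\omega+\omega'|^2\le V(x,y)\le
\tfrac12\min(r,r')\,|\omega+\omega'|^2 .
\label{Vbound}
\end{equation}
Fix an optimal tour and write $j\sim i$ for the two neighbors of $i$. With
$u_{ij}=(x_i-x_j)/|x_i-x_j|=-u_{ji}$ we have
\begin{equation}
\Delta_N=\sum_ie_i,\qquad e_i=\tfrac12r_i\theta_i^2,\qquad
\theta_i^2=\sum_{j\sim i}|\omega_i-u_{ij}|^2 .
\label{ei}
\end{equation}

We regard $\Delta_N$ as a Lipschitz function of the variables
$(t_i,\omega_i)$. By Eq.~(\ref{Vmin}), the function obtained from
Eq.~(\ref{ei}) by freezing the tour and the $u_{ij}$ touches $\Delta_N$ from
above. At almost every configuration the two have the same derivatives, so that
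\begin{equation}
\partial_{t_i}\Delta_N=\tfrac12R(\omega_i)\theta_i^2,\qquad
W\cdot\nabla_i\Delta_N=r_i\sum_{j\sim i}W\cdot(\omega_i-u_{ij})
+\tfrac12t_i\theta_i^2\,W\cdot\nabla R(\omega_i).
\label{grad}
\end{equation}
Here $\nabla_i$ acts on $\omega_i$ at fixed $t_i$, and $W$ is any tangent
vector at $\omega_i$. Hence $t_i\partial_{t_i}\Delta_N=e_i$ and
$|\nabla_i\Delta_N|^2\le Ce_i$.

The variable $-\ln t$ is exponential, and so satisfies a Poincar\'e inequality.
The law of $\omega$ satisfies one with constant $C$, and its restriction to a
cell one with constant $Ch^2$. Since these inequalities tensorize, and
$e_i\le C$, we obtain
\begin{eqnarray}
\Var\Delta_N&\le&C\,\E\Delta_N, \label{poinc1}\\
\E\Var(\Delta_N|\cF)&\le&Ch^2\,\E\Delta_N+C\,\E\sum_ie_i^2 . \label{poinc2}
\end{eqnarray}

\subsection{From transport to tours}

For $v_1,\dots,v_N\in S$ let $A(v)$ be the minimum, over tours, of the sum of
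$|v_i+v_j|^2$ over the links, and let $\nu=N^{-1}\sum_i\delta_{v_i}$. Let
$P_\tau=\exp(\tau\nabla^2)$. For a signed measure of zero mass put
$\|\mu\|_{-1}=\sup\{\int\chi\,d\mu:\ \int|\nabla\chi|^2\le1\}$, with $\chi$
smooth; this is a Hilbert norm, which $P_\tau$ does not increase. We claim that
for any even probability density $m\ge c$,
\begin{equation}
A(v)\le C\left[1+N\tau+N\|P_\tau(\nu-m)\|_{-1}^2\right],\qquad \tau=N^{-2/n}.
\label{tour}
\end{equation}

Let $W_2$ be the quadratic Wasserstein distance for the chordal metric on $S$.
Coupling by Brownian motion gives $W_2^2(\mu,P_\tau\mu)\le2n\tau$ for every
probability measure $\mu$. Peyre's inequality \cite{peyre} gives
$W_2^2(\mu,\mu')\le4\|\mu-\mu'\|_{-1}^2/c$ when $\mu'$ has density at least
$c$, which is the case for $P_\tau m$. Thus $NW_2^2(\nu,m)$ is bounded by the
right hand side of Eq.~(\ref{tour}).

Next take a map $\Gamma$ of $[0,1]$ onto $S$ which is H\"older with exponent
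$1/n$, for example a Lipschitz image of the Hilbert curve. Lift $m$ to $[0,1]$
by taking least preimages, and let $s(\cdot)$ be the quantile function of the
lift. Put $s_0=0$, $s_k=s(k/N)$ and $y_k=(-1)^k\Gamma(s_k)$. Let $\mu_k$ be the
image under $\Gamma\circ s$ of Lebesgue measure on $((k-1)/N,k/N]$. As $m$ is
even, it is half the sum of the $\mu_k$ and of their reflections. For each odd
$k<N$ we send $\frac12(\mu_k+\mu_{k+1})$ to $y_{k+1}$ and its reflection to
$y_k$. If $N$ is odd the remaining mass $1/N$ is sent to $y_N$. With
$y_{N+1}=y_1$ this shows that
\begin{equation}
NW_2^2\Big(m,\frac1N\sum_k\delta_{y_k}\Big)+\sum_k|y_k+y_{k+1}|^2
\le C+C\sum_k(s_k-s_{k-1})^{2/n}\le C(1+N\tau).
\end{equation}
By Birkhoff's theorem an optimal transport between the $v_i$ and the $y_k$ is
given by a bijection. Visiting the $v_i$ in the order of their partners $y_k$,
and using the triangle inequality, proves Eq.~(\ref{tour}).

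\subsection{Dependence on the dimension}

By Eq.~(\ref{Vbound}), $\Delta_N\le CA(\omega_1,\dots,\omega_N)$. We apply
Eq.~(\ref{tour}) with $m=q$. Independence and an expansion in spherical
harmonics give
\begin{equation}
N\,\E\|P_\tau(\nu-q)\|_{-1}^2\le C\sum_{\ell\ge1}\ell^{\,n-3}e^{-2\ell^2\tau}.
\end{equation}
Hence $\E\Delta_N$ is $O(1)$ for $d=2$, $O(\Lambda)$ for $d=3$ and
$O(N^{1-2/n})$ for $d\ge4$.

In the other direction, $V(x_1,x_2)\ge c\,t_1t_2|\omega_1+\omega_2|^2$ and
$\E\,t^{-n/2}<\infty$. Therefore $V(x_1,x_2)\le s$ has probability at most
$Cs^{n/2}$. By a union bound, $\min_{j\ne1}V(x_1,x_j)\ge cN^{-2/n}$ with
probability at least one half. Summing over the sites gives
$\E\Delta_N\ge cN^{1-2/n}$.

Equation (\ref{poinc1}) now shows that $\Var\Delta_N=o(N)$, so $L_N$ inherits
the central limit theorem of $2\sum_ir_i$. Finally $\E\Delta_N=o(\sqrt N)$
exactly when $d\le4$. This proves (C).

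\section{The average length in three dimensions}

\subsection{General formalism}

In this section $d=3$. We fix two small parameters,
\begin{equation}
\gamma=\Lambda/\sqrt N,\qquad \eta=\Lambda^{-2},\qquad\mbox{so that}\quad
N\gamma^2\eta=1 .
\end{equation}
Let $\phi$ be any smooth odd function on $S$ with
\begin{equation}
|\nabla\phi|\le C\gamma,\qquad|D^2\phi|\le C\eta .
\label{phib}
\end{equation}
We replace the distance to the center by
\begin{equation}
F(x)=\max_{u\in S}\,[x\cdot u-\phi(u)],
\end{equation}
and let $u(x)$ be a measurable choice of maximizer. For linear $\phi$ this is
the distance to a displaced center, as in \cite{fmrt}. A general $\phi$ lets
the center depend on the direction of the link.

Since $\phi$ is odd,
\begin{equation}
(x-y)\cdot u=[x\cdot u-\phi(u)]+[y\cdot(-u)-\phi(-u)] .
\end{equation}
Maximizing over $u$ gives $|x-y|\le F(x)+F(y)$. Now choose $u=u(x)$ instead.
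The first bracket equals $F(x)$. The second is at least
$F(y)-C|u(x)+u(y)|^2$, because the function $u'\mapsto y\cdot u'-\phi(u')$ has
bounded Hessian and a critical point at $u(y)$. Summing both inequalities along
a tour, we find
\begin{equation}
B\le\Delta_N\le B+C\,A\big(u(x_1),\dots,u(x_N)\big),\qquad
B=2\sum_i\,[r_i-F(x_i)] .
\label{sandwich}
\end{equation}
We shall choose $\phi$ so that the directions $u(x_i)$ are much closer to being
antipodally symmetric than the $\omega_i$.

We need expansions of $u=u(x)$ and $F(x)$. The vector $u$ minimizes
$\frac r2|u-\omega|^2+\phi(u)$, and the minimum is $r-F(x)$. Comparison with
the value at $\omega$ gives $|u-\omega|\le C\gamma/r$. The stationarity
condition is $\omega-u+\frac12|\omega-u|^2u=\nabla\phi(u)/r$, and $\nabla\phi$
is $C\eta$-Lipschitz as a map into $\mathbb{R}^3$. It follows that
\begin{equation}
\Big|u(x)-\omega+\frac{\nabla\phi(\omega)}r\Big|\le
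\frac{C\gamma}{r}\min\Big(1,\frac\eta r\Big).
\label{uexp}
\end{equation}
Expanding $\phi(u)$ about $\omega$ and completing the square then yields, for
all $r>0$,
\begin{equation}
r-F(x)=\phi(\omega)-\frac{|\nabla\phi(\omega)|^2}{2r}
+O\Big(\frac{\eta\gamma^2}{r^2}\Big).
\label{Fexp}
\end{equation}
A site thus responds to the field $\nabla\phi$ with mobility $1/r$. This is the
origin of the coefficient $a$ in Eq.~(\ref{qa}).

\subsection{The choice of potential}

Take cells of size $h$ with $Nh^2\asymp\Lambda^5$. Let $w(\omega)$ be the
number of directions in the cell of $\omega$, divided by its expectation. For
an $\cF$-measurable function $\Psi$ on $\cD$ we have
\begin{equation}
\E\Big[\sum_i\Psi(x_i)\Big|\cF\Big]=\frac N{|\cD|}\int_\cD\Psi(x)\,w(\omega)\,dx.
\label{cond}
\end{equation}
Write $qw=m+f$ with $m$ even and $f$ odd. With $p_\ell$ the Legendre
polynomials, the smoothed odd Green function of the sphere is
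\begin{equation}
G(\omega,\omega')=\frac1{4\pi}\sum_{\ell\ {\rm odd}}
\frac{2\ell+1}{\ell(\ell+1)}\,e^{-\ell(\ell+1)h^2}p_\ell(\omega\cdot\omega').
\label{green}
\end{equation}
We define
\begin{equation}
g=\frac1N\sum_iG_i,\qquad G_i=\E[G(\cdot,\omega_i)|\cF],\qquad
\mbox{so that}\quad-\nabla^2g=P_{h^2}f .
\end{equation}
The $G_i$ are independent and identically distributed, and they are centered
because $q$ is even.

Let $J^k$ stand for any product of $k$ generators of rotations about the
coordinate axes. These control all derivatives on $S$. A generator preserves
the harmonics of degree $\ell$ and has norm at most $\ell$ on them, both in
$L^2$ and, by Bernstein's inequality for trigonometric polynomials, in
$L^\infty$. On a function of $\omega\cdot\omega'$ it can be moved from one
variable to the other with a change of sign. The series (\ref{green}) therefore
gives $|J^kG|\le C\Lambda h^{-k}$ for $k\le3$, and shows that
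$\int|J^kG|^2d\omega'$ is at most $C$, $C\Lambda$ and $Ch^{-2}$ for $k=0,1$ and
$2$ respectively.

We apply Bernstein's inequality for independent variables to the cell counts,
and to $J^kg$, $k\le2$, at the points of an $N^{-2}$-net. The bound on
$J^{k+1}G$ extends the estimates from the net to $S$. We obtain an event
$\cG\in\cF$, of probability at least $1-N^{-2}$, on which
\begin{equation}
|w-1|\le C\eta,\qquad|g|+|\nabla g|\le C\gamma,\qquad|D^2g|\le C\eta
\end{equation}
everywhere on $S$. The same variance bounds show that
\begin{equation}
Y=1+N\int g^2+Nh^2\int f^2\qquad\mbox{satisfies}\qquad\E Y\le C .
\end{equation}

Let $b$ be a smooth average of $1/a$ over rotations of angle at most $\eta$.
Then $b$ is even, $|ab-1|\le C\eta$, $|\nabla b|\le C$ and $|D^2b|\le C/\eta$.
Our potential is
\begin{equation}
\phi=b\,g .
\end{equation}
On $\cG$ it obeys Eq.~(\ref{phib}), together with
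$|\nabla g-a\nabla\phi|\le C(|g|+\eta\gamma)$ and
$|\nabla^2\phi|\le C(|P_{h^2}f|+\gamma/\eta)$. The spectral theorem gives
$\|f-P_{h^2}f\|_{-1}\le h\|f\|_{L^2}$ and
$\|\phi-P_{h^2}\phi\|_{L^2}\le h^2\|\nabla^2\phi\|_{L^2}$. Hence, on $\cG$,
\begin{equation}
\int|\nabla g-a\nabla\phi|^2+\|f-P_{h^2}f\|_{-1}^2
+\Big|\int\phi\,(f-P_{h^2}f)\Big|\le\frac{CY}N .
\label{errors}
\end{equation}

We shall also need the energy of a dipole. Since
$0\le1-p_\ell(u\cdot v)\le C\min(1,\ell^2|u-v|^2)$, for any $s>0$ we have
\begin{equation}
\|P_s(\delta_u-\delta_v)\|_{-1}^2=\frac1{2\pi}\sum_{\ell\ge1}
\frac{2\ell+1}{\ell(\ell+1)}e^{-2\ell(\ell+1)s}\,[1-p_\ell(u\cdot v)]
\le C\ln\Big(2+\frac{|u-v|^2}s\Big).
\label{dipole}
\end{equation}

\subsection{The logarithmic term}

The function $r^{-2}$ is integrable in three dimensions, and
$N\gamma^2\eta=1$. Equations (\ref{Fexp}) and (\ref{cond}) thus give, on $\cG$,
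\begin{equation}
\E[B|\cF]=N\int\left(2\phi f-a|\nabla\phi|^2\right)+O(1).
\end{equation}
Now $\int\phi\,P_{h^2}f=\int\nabla\phi\cdot\nabla g$, and
$2\nabla\phi\cdot\nabla g-a|\nabla\phi|^2
=(|\nabla g|^2-|\nabla g-a\nabla\phi|^2)/a$. By Eq.~(\ref{errors}), on $\cG$,
\begin{equation}
\E[B|\cF]={\cal E}+O(Y),\qquad{\cal E}=N\int\frac{|\nabla g|^2}a .
\label{BE}
\end{equation}

By independence $\E{\cal E}=\E\int|\nabla G_1|^2/a$. In this expression we make
two replacements, each of which changes it by $O(1)$. First we replace $G_1$ by
$G(\cdot,\omega_1)$. The difference is a conditional variance, which is bounded
by Eq.~(\ref{dipole}) with $s=h^2$ and $u,v$ in the same cell. Secondly we
replace $a(\omega)$ by $a(\omega_1)$. If $\vartheta$ is the angle between
$\omega$ and $\omega_1$, then $1/a$ changes by $O(\sin\vartheta)$, as it is
even and Lipschitz. Gauss's law applied to
$-\nabla^2G=\frac12P_{h^2}(\delta_{\omega_1}-\delta_{-\omega_1})$ gives
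$|\nabla G|\le1/(4\pi\sin\vartheta)$, so the integrated error is bounded.

It remains to note that
\begin{equation}
\int|\nabla G|^2=\frac1{4\pi}\sum_{\ell\ {\rm odd}}
\frac{2\ell+1}{\ell(\ell+1)}e^{-2\ell(\ell+1)h^2}=\frac{\ln(1/h)}{4\pi}+O(1),
\end{equation}
and that $q/a=2R/3$. We arrive at
\begin{equation}
\E{\cal E}=\frac{\ln(1/h)}{4\pi}\int\frac qa+O(1)
=\frac{\bar R}3\ln N+O(\ln\Lambda).
\label{EE}
\end{equation}

\subsection{The remainder}

We now show that, on $\cG$,
\begin{equation}
\E\big[A\big(u(x_1),\dots,u(x_N)\big)\big|\cF\big]\le C(Y+\ln\Lambda).
\label{rem}
\end{equation}
Let $\Phi_s$ be the flow of $-\nabla\phi$ on $S$. Put
$v(x)=\Phi_{\min(1/r,1/\eta)}(\omega)$ and $v_i=v(x_i)$. Since
$\Phi_s(\omega)=\omega-s\nabla\phi(\omega)+O(\eta\gamma s^2)$ and
$|v(x)-\omega|\le C\gamma/r$, the bound (\ref{uexp}) also holds for $v(x)$.
Therefore
\begin{equation}
\E\Big[\sum_i|u(x_i)-v_i|^2\Big|\cF\Big]\le
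CN\gamma^2\int_0^\infty\min(1,\eta/r)^2\,dr\le C .
\end{equation}
As $A(u)\le2A(v)+8\sum_i|u(x_i)-v_i|^2$, it suffices to bound $A(v)$. We use
Eq.~(\ref{tour}), in which now $\tau=1/N$, with the even density $m\ge q/2$
defined above. Writing $\bar\nu=\E[\nu|\cF]$, we treat $\nu-\bar\nu$ and
$\bar\nu-m$ separately.

Given $\cF$ the potential is fixed and the $v_i$ are independent. Each of them
lies within $C(h+\gamma/\eta)\le C\Lambda^3/\sqrt N$ of the center $z_i$ of the
cell of $\omega_i$. By Eq.~(\ref{dipole}),
\begin{equation}
N\,\E\big[\|P_\tau(\nu-\bar\nu)\|_{-1}^2\big|\cF\big]\le
\frac1N\sum_i\E\big[\|P_\tau(\delta_{v_i}-\delta_{z_i})\|_{-1}^2\big|\cF\big]
\le C\ln\Lambda .
\label{noise}
\end{equation}

For the second part, the sites still moving at time $s<1/\eta$ are those with
$r<1/s$. Their initial directions have mean density $wq_s$, where
\begin{equation}
q_s=\frac{\min(R,1/s)^3}{3|\cD|},\qquad\int_0^\infty q_s\,ds=a .
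\end{equation}
Let $\rho_s$ be the density of the image of $wq_s$ under $\Phi_s$, and let
$\tilde a=\int_0^{1/\eta}\rho_s\,ds$. The Jacobian of $\Phi_s$ is
$e^{O(\eta s)}$, the displacement is $O(\gamma s)$, and $\ln q_s$ is Lipschitz
uniformly in $s$. Hence $\rho_s=q_s[1+O(\eta(1+s))]$ for $s\le1/\eta$. Since
$q_s\le C(1+s)^{-3}$, we conclude that $|\tilde a-a|\le C\eta$.

Differentiating a smooth test function $\chi$ along the flow, and using
Eq.~(\ref{cond}), gives
\begin{equation}
\int\chi\,d\bar\nu-\int\chi m=\int\chi f-\int\tilde a\,\nabla\chi\cdot\nabla\phi
=\int\chi\,(f-P_{h^2}f)+\int\nabla\chi\cdot(\nabla g-\tilde a\nabla\phi).
\end{equation}
By Eq.~(\ref{errors}) and the bound $|\tilde a-a||\nabla\phi|\le C\eta\gamma$,
it follows that $N\|\bar\nu-m\|_{-1}^2\le CY$. Together with Eq.~(\ref{noise})
this proves Eq.~(\ref{rem}).

The complement of $\cG$ contributes $o(1)$ to $\E\Delta_N$ and to
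$\E{\cal E}$, because $\Delta_N\le CN$ and ${\cal E}\le CN\Lambda$ always.
Equations (\ref{sandwich}), (\ref{BE}), (\ref{EE}) and (\ref{rem}) now
prove (A).

\subsection{The ball, the cube and the maximum matching}

For the unit ball $\bar R=1$, and
\begin{equation}
\E L_N=\tfrac32N-\tfrac13\ln N+O(\ln\ln N).
\end{equation}
The coefficient $1/3$ is half the harmonic mean of the distance to the center.
For the cube $[-\frac12,\frac12]^3$, integration over the six faces gives
\begin{equation}
\frac{\bar R}3=\frac1\pi\int_0^1\!\!\int_0^1\frac{dy\,dz}{1+y^2+z^2}
\approx0.2036 .
\end{equation}
This is the coefficient of the first correction, of order $\ln N/N$, to the
length per site $0.960592$ found in \cite{dlm}.

For even $N$ let $M_N$ be the maximal length of a perfect matching of the
sites. A tour splits into two matchings, so
$L_N\le2M_N\le2\sum_iF(x_i)$. The proof above therefore also gives, for any of
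our three dimensional domains,
$\E M_N=N\E|x_1|-\frac16\bar R\ln N+O(\ln\ln N)$.

\section{Sample to sample fluctuations}

\subsection{Reduction to the cell occupations}

In this section $d=2$ or $3$, and $\|X\|=(\E X^2)^{1/2}$. Section II gives
$\|\Delta_N\|\le C\Lambda$. From now on $\cF$ refers to much larger cells, of
size $h\asymp1/\Lambda$. We first show that $\cF$ determines $\Delta_N$ up to a
vanishing error. In view of Eq.~(\ref{poinc2}), we must exclude links of high
energy.

Let $\epsilon=N^{-1/6}$ and take auxiliary cells $T$ of size of order
$\sqrt\epsilon$. Each set $\{\omega\in T,\ \epsilon\le t\le2\epsilon\}$ has
probability at least $c\epsilon^4$. By the Chernoff bound, outside an event of
probability $N^{-2}$ all these sets contain at least $cN^{1/3}$ sites. Orient
the optimal tour and let $x\to y$ be any link. In the set whose cell contains
the direction of $y$, there is then a site $z\ne x$ whose outgoing link
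$z\to z'$ has $V(z,z')\le CN^{-1/3}\Delta_N$. Replacing these two links by $xz$
and $yz'$ gives a tour, so $V(x,y)\le V(x,z)+V(y,z')$. By Eq.~(\ref{Vbound}),
$V(x,z)\le C\epsilon$ and
\begin{equation}
V(y,z')\le C|\omega_y-\omega_z|^2+|z'|\,|\omega_z+\omega_{z'}|^2
\le C\epsilon+C\epsilon^{-1}V(z,z').
\end{equation}
Thus every link energy, and hence every $e_i$, is at most
$CN^{-1/6}(1+\Delta_N)$. It follows that
$\E\sum_ie_i^2\le CN^{-1/6}\Lambda^2$, and Eq.~(\ref{poinc2}) gives
\begin{equation}
\|\Delta_N-\E[\Delta_N|\cF]\|^2\le C/\Lambda .
\end{equation}

Let $U=N^{-1}\sum_{i\ne j}K(\omega_i,\omega_j)$. The kernel has mean zero in
each variable, so different unordered pairs are orthogonal. Hence
$\|U-\E[U|\cF]\|^2$ is at most twice the squared $L^2$ distance between $K$ and
its average over pairs of cells, and this tends to zero. To prove
Eq.~(\ref{resB}) it remains to show that $\|H\|\to0$, where
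\begin{equation}
H=\E[\,\Delta_N-\E\Delta_N-U\,|\,\cF\,].
\end{equation}

\subsection{A sum rule}

Consider the functions on $S$ which are constant on cells and have mean zero
under $q$. Choose a basis $f_k$ of this space which is orthonormal in
$L^2(q\,d\omega)$ and in which each element is even or odd. There are at most
$C\Lambda^2$ elements, and $|f_k|\le C\Lambda$. Put $\chi_k=Kf_k$, which
vanishes when $f_k$ is even. In that case let $\psi_k$ be the even, mean zero
solution of $-\nabla\cdot(q\nabla\psi_k)=qf_k$. The coefficients $a$ and $q$
are positive and Lipschitz. The $C^{1,\alpha}$ estimate for divergence form
equations with bounded right hand side (\cite{gilbarg}, Sec.~8.11) therefore
bounds the $C^{1,3/4}$ norms of $\chi_k$ and $\psi_k$ by
$C\sup|f_k|\le C\Lambda$.

We introduce derivatives which act on site $i$:
\begin{equation}
D^i_k=\begin{cases}
\nabla\psi_k(\omega_i)\cdot\nabla_i,& f_k\ {\rm even},\\[3pt]
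\dfrac1{r_i}\nabla\chi_k(\omega_i)\cdot\nabla_i
+\dfrac{1-t_i}d\,f_k(\omega_i)\,\partial_{t_i},& f_k\ {\rm odd}.
\end{cases}
\end{equation}
If $\E_i$ denotes the average over $x_i$ alone, then
\begin{equation}
\E_i[D^i_k\Delta_N]=\E_i[f_k(\omega_i)\Delta_N].
\label{ibp}
\end{equation}
For even $f_k$ this is the weak form of the equation for $\psi_k$. For odd
$f_k$ we use $q/R=(d-1)a/d$ and Eq.~(\ref{defK}), by which the angular term
contributes $\E_i[\frac{d-1}{d\,t_i}f_k\Delta_N]$. The radial term, integrated
by parts in $t_i$, contributes $\E_i[(1-\frac{d-1}{d\,t_i})f_k\Delta_N]$. There
is no boundary term, since $t^{d-1}(1-t)$ vanishes at both ends.

Although the optimal tour is unknown, the sum of these derivatives over the
sites can be computed. For odd $f_k$, Eq.~(\ref{grad}) and Taylor's formula
give
\begin{equation}
D^i_k\Delta_N=\sum_{j\sim i}\,[\chi_k(\omega_i)-\chi_k(u_{ij})]
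+O(\Lambda\theta_i^{7/4}).
\end{equation}
The terms $\chi_k(u_{ij})$ from the two ends of a link cancel, because $\chi_k$
is odd. For even $f_k$ we replace $\nabla\psi_k(\omega_i)$ by
$\nabla\psi_k(u_{ij})$, which is orthogonal to $u_{ij}$, and obtain
\begin{equation}
D^i_k\Delta_N=\sum_{j\sim i}x_i\cdot\nabla\psi_k(u_{ij})
+O(\Lambda\theta_i^{7/4}).
\end{equation}
As $\nabla\psi_k$ is odd, a link now contributes
$(x_i-x_j)\cdot\nabla\psi_k(u_{ij})=0$. In both cases we have the sum rule
\begin{equation}
\sum_iD^i_k\Delta_N=2\sum_i\chi_k(\omega_i)+X_k,\qquad
|X_k|\le C\Lambda\sum_i\theta_i^{7/4}.
\label{sumrule}
\end{equation}
Equation (\ref{grad}) also shows that $|D^i_k\Delta_N|\le C\Lambda\theta_i$.

To estimate these quantities let $\Theta=\sum_i\theta_i^2$. If
$t_i\ge N^{-1/3}$ then $\theta_i^2\le CN^{1/3}e_i$. The other sites have
$\theta_i^2\le8$, and their number is binomial with mean at most $N^{1/3}$.
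Hence $\|\Theta\|\le CN^{1/3}\Lambda$. H\"older's inequality gives
$\sum_i\theta_i^{7/4}\le N^{1/8}\Theta^{7/8}$, and so
\begin{equation}
\|X_k\|\le C\Lambda^2N^{5/12},\qquad
\frac1N\sum_i\|D^i_k\Delta_N\|\le C\Lambda\Big(\frac{\E\Theta}N\Big)^{1/2}
\le C\Lambda^2N^{-1/3}.
\label{small}
\end{equation}

\subsection{Identification of the fluctuations}

The operator $\cN=\sum_i(1-\E_i)$ is a sum of commuting orthogonal projections,
each of which preserves $\cF$-measurability. Its eigenvalues are nonnegative
integers and its kernel consists of the constants. Since $\E H=0$ we may put
$Z=\cN^{-1}H$, which like $H$ is symmetric in the sites. Define
\begin{equation}
Z^i_k=\E_i[f_k(\omega_i)Z],\qquad\bar Z_k=\frac1N\sum_iZ^i_k .
\end{equation}
Then $Z^i_k$ does not depend on $x_i$, and
$(1-\E_i)Z=\sum_kf_k(\omega_i)Z^i_k$. Summing over $i$,
\begin{equation}
H=\sum_{i,k}f_k(\omega_i)\,Z^i_k .
\label{Hexp}
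\end{equation}

By symmetry we have, for $j\ne i$,
\begin{eqnarray}
\|Z^i_k\|^2&\le&\|(1-\E_i)Z\|^2=\frac{\E[Z\,\cN Z]}N\le\frac{\|H\|^2}N,\\
\|(1-\E_j)Z^i_k\|^2&\le&\|(1-\E_i)(1-\E_j)Z\|^2
=\frac{\E[Z(\cN^2-\cN)Z]}{N(N-1)}\le\frac{\|H\|^2}{N(N-1)} .
\end{eqnarray}
Symmetry also gives $\E_jZ^i_k=\E_iZ^j_k$, so that
$\|Z^i_k-Z^j_k\|\le3\|H\|/N$. Consequently
\begin{equation}
\|\bar Z_k\|\le\|H\|/\sqrt N,\qquad\|Z^i_k-\bar Z_k\|\le3\|H\|/N .
\label{Zb}
\end{equation}

We now insert Eq.~(\ref{Hexp}) into $\|H\|^2=\E[\Delta_NH]-\E[UH]$. By
Eq.~(\ref{ibp}) the first term is $\sum_{i,k}\E[Z^i_k\,D^i_k\Delta_N]$. For the
second we use $\E_i[f_k(\omega_i)U]=\frac2N\sum_{j\ne i}\chi_k(\omega_j)$. The
term $j=i$ may be restored, since $\E[Z^i_k\chi_k(\omega_i)]=0$, and this gives
$\E[UH]=2\sum_k\E[\bar Z_k\sum_j\chi_k(\omega_j)]$. This is exactly the
contribution of the main term of the sum rule (\ref{sumrule}). We are left with
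\begin{equation}
\|H\|^2=\sum_k\E[\bar Z_kX_k]+\sum_{i,k}\E[(Z^i_k-\bar Z_k)\,D^i_k\Delta_N].
\end{equation}
The Cauchy--Schwarz inequality and Eqs.~(\ref{small}) and (\ref{Zb}) now yield
$\|H\|\le C\Lambda^4N^{-1/12}$, which proves Eq.~(\ref{resB}).

Finally $\E U^2=2(1-1/N)\sum_k\kappa_k^2$. For a symmetric square integrable
kernel with mean zero in each variable, $U$ converges in law to
$\sum_k\kappa_k(\xi_k^2-1)$ (\cite{serfling}, Sec.~5.5.2). This completes the
proof of (B).

\subsection{The ball and the disc}

For the unit ball $K=\frac{d-1}d(-\nabla^2)^{-1}$ on odd functions. In three
dimensions
\begin{equation}
K(\omega,\omega')=\frac23\sum_{\ell\ {\rm odd}}\frac{2\ell+1}{\ell(\ell+1)}
\,p_\ell(\omega\cdot\omega')=\frac23\artanh(\omega\cdot\omega'),
\end{equation}
which gives Eq.~(\ref{ball}). The eigenvalues are $2/[3\ell(\ell+1)]$, with
multiplicity $2\ell+1$, for odd $\ell$. Hence
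\begin{equation}
\Var\Delta_N\to\frac89\sum_{\ell\ {\rm odd}}
\Big(\frac1{\ell^2}-\frac1{(\ell+1)^2}\Big)=\frac{2\pi^2}{27}.
\end{equation}
For the unit disc the eigenvalues are $1/(2\ell^2)$, twice for each odd $\ell$.
Here $K(\omega,\omega')=\frac\pi4\arcsin(\omega\cdot\omega')$ and
$\Var\Delta_N\to\pi^4/96$.

\section{Conclusions}

We have examined the corrections to the zero temperature prediction of
\cite{dlm} for the Maximum TSP with uniform sites in a symmetric domain. They
are governed by the failure of the directions of the sites to be antipodally
symmetric. This imbalance acts as a charge on the sphere, in a medium whose
conductivity is set by the mean inverse distance to the center. In three
dimensions all angular scales between $N^{-1/2}$ and $1$ contribute equally to
the average energy, which produces the term $\frac13\bar R\ln N$. Only the
largest scales contribute to the fluctuations, which is why they can be written
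in closed form.

Several questions remain open. We have not shown that
$\E\Delta_N-\frac13\bar R\ln N$ converges. The result of \cite{xu} for
assignments suggests that it does, but its proof starts from an averaging
identity for which we know no analogue for tours. For $d\ge4$ we have found
only the order of the average shortfall. The kernel $K$ is still square
integrable for $d=4$, so Eq.~(\ref{resB}) may hold there too, but our bounds on
the link energies are too weak to decide this.

\end{document}
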